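\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\D}{\mathrm{d}}
\newcommand{\dd}{d_{\mathrm{diff}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\hat\Omega}
\newcommand{\Sp}[1]{\langle #1\rangle}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{On the Linearization of Multi-Input Systems via Two
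Prolongations:\\ A Finite Test and Its Sharpness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which $d$ there is a finite test, valid in all dimensions,
for the existence of a flat output with differential difference at most $d$.
Systems are smooth, all statements are local and concern generic points, and
a finite test consists of polynomial equations and inequalities in finitely
many derivatives of the system equations. Such tests were known for
$d\leq1$, and for $d=2$ in the two-input case. We derive one for $d=2$ and
any number of inputs. If it is passed, a flat output and the inputs to be
prolonged follow from ordinary differential equations and at most one
Monge--Amp\`ere system, which is always solvable. For every $d\geq3$, we show
that no finite test exists for systems with $2d+3$ inputs and $3d+13$ states,
even among $x$-flat systems.
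\end{abstract}

\section{Introduction}

A basic question in nonlinear control is how many integrators must be added
to a system before it can be linearized by static feedback. Consider a smooth
system
\begin{equation}\label{eq:sys}
  \dot x=f(x,u),\qquad \rank(\partial_uf)=m,
\end{equation}
with $n$ states and $m$ inputs. It is \emph{flat} \cite{FLMR} if there are
$m$ functions $y=\varphi(x,u,\dot u,\ldots)$, a \emph{flat output}, from which
$x$ and $u$ can be recovered by finitely many differentiations. The least
dimension of an endogenous dynamic feedback that turns $\varphi$ into a
linearizing output is the \emph{differential difference} $\dd(\varphi)$
\cite{GKS}. Its minimum over all flat outputs is denoted by $\dd$.

One approach to the flatness problem is to characterize the classes
$\dd\leq d$ one after the other. The case $d=0$ of static feedback
linearizable (SFL) systems was settled in \cite{JR}, and the case $d=1$ in
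\cite{NR1}. For $d=2$, two-input systems were treated in \cite{NR2} under an
additional assumption and in \cite{GKS} in general. Prolongations of the
original inputs, without an input transformation, are studied in \cite{Lev}.

Hartl, Gst\"ottner and Sch\"oberl \cite{HGS} began to carry the two-input
theory over to more inputs. For a \emph{given} flat output $\varphi(x,u)$ of a
three-input system, they describe when $\dd(\varphi)$ prolongations of
transformed inputs yield an SFL system; see also \cite{HGS2}. As a step toward
flatness tests, they ask for procedures that find these inputs when no flat
output is given. The problem is restated as open in \cite{Har}.

We solve it for two prolongations, and show that two is the largest number for
which a finite test can exist in all dimensions. All results are local and
hold at generic points. The contributions are the following.
\begin{enumerate}[label=\Alph*)]
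\item For all $n$ and $m$, we derive a finite test for $\dd\leq2$
(Theorem~\ref{thm:two}). It uses only differentiation and real algebraic
operations. The number of differentiations is bounded in terms of $n$ and $m$,
although in one branch of the test the bound is not explicit.
\item If the test is passed, a flat output and the inputs to be prolonged are
obtained from ordinary differential equations (ODEs) and at most one
Monge--Amp\`ere system. The latter has no counterpart in \cite{JR,NR1,GKS}. In
Example~\ref{ex:MA}, every minimal flat output yields solutions of such a
system.
\item For every $d\geq3$, there is no finite test for $\dd\leq d$ for smooth
systems with $2d+3$ inputs and $3d+13$ states (Theorem~\ref{thm:three}).
\end{enumerate}

The tests in \cite{NR1,GKS} start at the first non-involutive distribution and
single out an input direction there. With more inputs, whole families of
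directions can survive this step. We therefore start at the other end of the
integrator chains, where only two functions have to be found. Our setting is
the sequence of codistributions of \cite{AMP}, whose exterior derivatives were
used to study flatness in \cite{Pom}. Contribution~C) rests on Lewy's
unsolvable equation \cite{Lew}. The idea of using it to separate formal from
smooth equivalence goes back to \cite{GS}.

Section~\ref{sec:not} fixes the terminology and Section~\ref{sec:known} states
the results that we use. Section~\ref{sec:main} contains the main results,
which are illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con}
concludes. The longer proofs are given in the appendices.

\section{Notation and Terminology}\label{sec:not}

We work on a manifold $X$ with coordinates $(x,u_{[0,l_u]})$, where a subscript
$[j]$ denotes the $j$-th time derivative and $l_u$ is sufficiently large. Time
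derivatives of functions and one-forms are Lie derivatives along
\[
 f_u=f^i\partial_{x^i}+\sum_{j=0}^{l_u-1}u^a_{[j+1]}\partial_{u^a_{[j]}} .
\]
Spans are written $\Sp{\cdot}$, and $\E=\Sp{\D x,\D u,\D u_{[1]},\ldots}$.
Lines and planes are linear subspaces. For a codistribution $\C$, let $\C^+$
be the span of $\C$ and its time derivatives. Let $\core(\C)$ be the largest
integrable codistribution in $\C$, i.e., the annihilator of the involutive
closure of $\C^\perp$.

Working at \emph{generic points} means that the domain may be replaced finitely
many times by a nonempty open subset. Thus all ranks are constant, and every
function that occurs vanishes either identically or nowhere. An equation is
called solvable if it has a smooth solution on some nonempty open set.

\subsection{Differential Flatness}

For a flat output $y=\varphi(x,u,\dot u,\ldots)$ there is a unique minimal
multi-index $R=(r^1,\ldots,r^m)$ with
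\[
 x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}),
\]
and $\dd(\varphi)=|R|-n$, where $|R|=\sum_jr^j$. The differentials of all time
derivatives of $y$ are linearly independent. A system is \emph{$x$-flat} if it
has a flat output $\varphi(x)$. Following \cite{HGS}, it is
\emph{$\varphi$-SFL via minimal prolongations} if a static input
transformation, followed by a total of $\dd(\varphi)$ prolongations of the new
inputs, gives an SFL system with linearizing output $\varphi$.

\subsection{Finite Tests}

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination
of polynomial equations and inequalities. By $j^lf$ we denote the list of
partial derivatives of $f$ up to order $l$.

\begin{definition}\label{def:test}
A \emph{finite test} for $\dd\leq d$ in the dimensions $(n,m)$ consists of an
integer $l$ and a semialgebraic set $T$ such that, for every smooth system
\eqref{eq:sys} and every open set $O$ of states, inputs and input derivatives,
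the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item on some nonempty open subset of $O$ there is a flat output with
$\dd(\varphi)\leq d$;
\item on some nonempty open subset of $O$ we have
$(x,u_{[0,l]},j^lf(x,u))\in T$.
\end{enumerate}
\end{definition}

Any bounded list of conditions built from Lie brackets, ranks, involutivity and
roots of polynomials has the form ii).

We call a function \emph{known} if it is computed from $f$ and the coordinates
by differentiations, semialgebraic operations and case distinctions, according
to a finite scheme that depends only on $n$ and $m$. A \emph{family} is a subset
of a jet bundle or Grassmann bundle over $X$ defined by a semialgebraic
condition on the fiber coordinates and on known functions. By quantifier
elimination and cylindrical decomposition into Nash cells \cite{BCR}, a family
is, near generic points of $X$, a finite union of \emph{cells}. These are
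families which are submanifolds fibered over $X$, and their tangent spaces are
again described semialgebraically by known functions. To see this, decompose
the defining semialgebraic set and pull it back. Near a generic point, the
known functions take values in a single cell of the base.

\section{Known Results}\label{sec:known}

The \emph{support} of a two-form $w$ is the smallest space $U$ with
$w\in\Lambda^2U$, and $\dim U$ is the rank of $w$. The inverse $w^{-1}$ is a
symplectic form on $U$. We use the following facts.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K:lin} A two-form of rank $2$ vanishes modulo a subspace $\Pi$ if
and only if $\Pi\cap U\neq0$. A two-form of rank $2r$ vanishes modulo a
subspace $\Pi$ with $\dim\Pi\leq r$ if and only if $\Pi$ is an $r$-dimensional
$w^{-1}$-isotropic subspace of $U$.
\item\label{K:ret} (Cartan, Pfaff \cite[Ch.~II]{BCG}.) For a codistribution
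$I$, the sum of $I$ and the supports of all $\D\omega\bmod I$, $\omega\in I$,
is integrable, and $I$ descends to its local leaf space. If $I=\Sp{\theta}$ and
$\D\theta\bmod\theta$ has constant rank $2r$, then
$I=\Sp{\D z-\sum_{i=1}^rp_i\D q^i}$ in suitable coordinates. Both reductions
require only ODEs.
\item\label{K:RR} (Ritt, Raudenbush \cite{Kol}.) In a ring of partial
differential polynomials over $\mathbb R$ in finitely many indeterminates, the
radical differential ideals satisfy the ascending chain condition. Each is a
finite intersection of prime differential ideals.
\item\label{K:Gab} (Gabber \cite{Gab}.) Let $L$ be a field of characteristic
zero with commuting derivations $\partial_1,\ldots,\partial_M$, and let
$\mathcal I$ be a left ideal of $L[\partial_1,\ldots,\partial_M]$. The radical
of the ideal of principal symbols of $\mathcal I$ is closed under the Poisson
bracket.
\item\label{K:Sch} (Schauder theory, see \cite{Kry}.) On a closed square, the
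Cauchy--Riemann operator $C^{3/2}\to C^{1/2}$ and the heat operator
$C^{5/2}\to C^{1/2}$ have bounded right inverses, and interior Schauder
estimates hold. For the heat operator, the H\"older spaces are the parabolic
ones.
\item\label{K:Lewy} (Lewy \cite{Lew}.) On $\mathbb R^3$ let $\zeta=b^1+ib^2$ and
$\mathsf L=\partial_{\bar\zeta}-i\zeta\partial_{b^3}$. There is a smooth complex
function $F_0$ such that $\mathsf Lh=F_0$ has no smooth solution on any nonempty
open set.
\end{enumerate}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:two}
For all $n$ and $m$ there is a finite test for $\dd\leq2$. Where it is passed,
a flat output $\varphi$ with $\dd(\varphi)\leq2$ is obtained, at generic points,
by solving ODEs and at most one Monge--Amp\`ere system as in Lemma~\ref{lem:MA}.
The system is then $\varphi$-SFL via minimal prolongations.
\end{theorem}

\begin{theorem}\label{thm:three}
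For $d\geq3$ there is no finite test for $\dd\leq d$ in the dimensions
$(n,m)=(3d+13,\,2d+3)$. This remains true if the test is only required to be
correct for smooth $x$-flat control-affine systems.
\end{theorem}

Both proofs use a description of $\dd$ in which no flat output appears.

\subsection{Flat Extensions}

Set $\Omega_k=\Sp{\D x,\D u_{[0,k-1]}}$ for $k\geq0$, and
$\Omega_k=\{\omega:\dot\omega\in\Omega_{k+1}\}$ for $k<0$. Up to indexing, this
is the sequence of \cite{AMP}. Either $\Omega_{-n}=0$, or no $\Omega_k$
vanishes. If $y$ is a flat output, then
\begin{equation}\label{eq:Y}
 \Omega_k\subset\Y_k:=\Sp{\D y_{[0,R-1+k]}}\qquad\text{for all }k.
\end{equation}
Hence $\Omega_{-n}=0$ is necessary for flatness, and we assume it from now on.

\begin{definition}
A \emph{filtration} is an increasing sequence $\F=(\F_k)_{k\in\mathbb Z}$ of
codistributions of finite rank, zero for small $k$ and with union $\E$, such that
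\begin{equation}\label{eq:shift}
 \omega\in\F_k\iff\dot\omega\in\F_{k+1}.
\end{equation}
It is \emph{flat} if every $\F_k$ is integrable. A filtration $\G$ is an
\emph{extension} of $\F$ if $\F_k\subset\G_k$ and $\delta_k=\dim\G_k/\F_k$ is
bounded. Its \emph{length} is $\max\delta_k$, and its \emph{jumps} are the levels
$k$ with $\delta_k>\delta_{k-1}$.
\end{definition}

The sequence $\Omega$ is a filtration. By \eqref{eq:shift}, time differentiation
induces injections $\F_k/\F_{k-1}\to\F_{k+1}/\F_k$, which are linear over the
functions. We use them to identify these quotients with an increasing chain of
subspaces $V_k$ of their union $V$. The class $\sigma_k(\omega)\in V_k$ of
$\omega\in\F_k$ is its \emph{symbol}. For $\Omega$ we have $V_0=V$ and
$\dim V=m$. Every subspace $P\subset V$ defines an extension
\[
 \F^P_k=\{\omega\in\F_{k+1}:\sigma_{k+1}(\omega)\in P\},\qquad
 \F^P_k/\F_k=P\cap V_{k+1},
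\]
of length $\dim P$. We write $\F^\alpha$ for $\F^{\Sp\alpha}$. A form
$\omega\in\F_{k+1}$ lies in $\F_k^+$ if and only if
$\sigma_{k+1}(\omega)\in V_k$.

For $\theta\in\F_{k+1}\setminus\F_k$ put
$\F[\theta]=\F^{\sigma_{k+1}(\theta)}$. At the levels $j\geq k$ it equals
$\F_j+\Sp{\theta_{[j-k]}}$. By \eqref{eq:shift}, it is the smallest extension
containing $\theta$ at level $k$. Its jump is at $k$ if and only if
$\theta\notin\F_k^+$. Finally, let
\[
 W_k(\F)=\{\D\omega\bmod\F_k:\omega\in\F_k\}\subset\Lambda^2(\E/\F_k).
\]
Since $V_{k+1}\subset\E/\F_k$, symbols in $V_{k+1}$ can be wedged with elements
of $W_k(\F)$.

\begin{lemma}\label{lem:ext}
Let $\Omega\subset\F\subset\G$ be extensions. With symbols taken in $\F$, put
$P_{k,i}=\sigma_{k+i}(\G_k\cap\F_{k+i})$ and $P_i=\bigcup_kP_{k,i}$ for $i\geq1$.
\begin{enumerate}[label=\alph*)]
\item The sequence $\delta_k$ is nondecreasing, all jumps are negative, and the
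length is $\sum_i\dim P_i$. Moreover, $P_1\supset P_2\supset\cdots$ and
$\F^{P_1}\subset\G$.
\item $\G$ is flat if and only if
\begin{itemize}
\item[\rm(A)] $W_k(\F)\equiv0\bmod\G_k$ for all $k<0$, and
\item[\rm(B)] at each jump $k$, $\G_k$ is spanned by $\F_k$ and exact forms.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\delta_k=\sum_i\dim P_{k,i}$. Differentiation gives
$P_{k,i}\subset P_{k+1,i}$, and $\G_k\subset\G_{k+1}$ gives
$P_{k,i+1}\subset P_{k+1,i}$. If $\omega\in\F_k^{P_1}$, then
$\omega_{[j]}\in\G_{k+j}$ for large $j$, so $\omega\in\G_k$. Thus every extension
is reached by finitely many steps $\F\mapsto\F^P$. If $V_0=V$, such a step has
only negative jumps and, by counting dimensions, preserves the property $V_0=V$.
This proves a).

Conditions (A) and (B) are clearly necessary. If $k$ is not a jump, then
$P_{k-1,i}=P_{k,i}$ for all $i$, and hence $\G_k=\F_k+\G_{k-1}^+$. If $\G_{k-1}$
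is integrable, then $\G_{k-1}^+$ is spanned by exact forms. So (A) and (B) give
the integrability of $\G_k$ for $k<0$ by induction. For $k\geq0$ use
$\G_k=\Omega_k+\G_{k-1}^+$.
\end{proof}

\begin{lemma}\label{lem:dd}
There is a flat output with $\dd(\varphi)\leq d$ if and only if $\Omega$ has a
flat extension of length at most $d$.
\end{lemma}

\begin{proof}
The extension \eqref{eq:Y} is flat and has length $\delta_0=|R|-n$. Conversely,
let $\Y$ be a flat extension. For each $k$, choose functions whose differentials
complete $\Y_{k-1}^+$ to $\Y_k$. There are $m$ of them in total, all chosen at
levels $k\leq0$. By \eqref{eq:shift}, the differentials of their time derivatives
are independent, and $\Y$ has the form \eqref{eq:Y} with $|R|=\dim\Y_0\leq n+d$.
Since $\D x\in\Y_0$ and $\D u\in\Y_1$, they form the required flat output.
\end{proof}

For $\F=\Omega$, the following criterion decides $\dd\leq1$, as does the test of
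\cite{NR1}. We need it for other filtrations too.

\begin{corollary}\label{cor:one}
An extension $\F$ of $\Omega$ has a flat extension of length one if and only if,
for some $k<0$, we have $W_j(\F)=0$ for $j<k$ and
\[
 \core(\F^B_k)\not\subset\F_k^+,\qquad
 B=\{\beta\in V_{k+1}:\beta\wedge W_j(\F)=0\text{ for }k\leq j<0\}.
\]
\end{corollary}

\begin{proof}
By (B), a flat extension with jump $k$ is $\F[\D\psi]$ for some
$\D\psi\in\F_{k+1}\setminus\F_k^+$. For this extension, (A) states that
$W_j(\F)=0$ for $j<k$ and $\sigma_{k+1}(\D\psi)\in B$.
\end{proof}

By Lemma~\ref{lem:ext}, an extension $\Y$ of $\Omega$ of length two is of one of
two types:
\begin{itemize}
\item \emph{Type I:} $\Y=\Omega^P$ for a plane $P\subset V$.
\item \emph{Type II:} $P_1=P_2=\Sp\alpha$ is a line, and
$\Omega^\alpha_k\subset\Y_k\subset\Omega^\alpha_{k+1}$ for all $k$.
\end{itemize}
The types correspond to the two ways of distributing two prolongations. For
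$m=2$, compare \cite[Thm.~3.3]{GKS}.

\begin{corollary}\label{cor:prol}
If $\dd(\varphi)\leq2$, the system is $\varphi$-SFL via minimal prolongations.
\end{corollary}

\begin{proof}
Let $\Y$ be given by \eqref{eq:Y}. If the length is at most one, or in type~I, we
have $\Y_0\subset\Omega_1$. So $\Y_0$ is spanned by $\D x$ and the differentials
of $\dd(\varphi)$ new inputs $\hat u^j(x,u)$. In type~II, $\Y_{-1}$ lies in
$\Omega_1$ but not in $\Omega_0$. It therefore contains the differential of a new
input $\hat u^1(x,u)$, and $\Y_0=\Sp{\D x,\D\hat u^1,\D\hat u^1_{[1]}}$. In each
case $y_{[0,R-1]}$ is a state of the prolonged system.
\end{proof}

\subsection{The Test for Two Prolongations}

Besides rank conditions, the test involves three kinds of problems.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Find one function $\lambda$ whose $1$-jet lies in a given family.
\item\label{P2} Find one function $\lambda$, independent of $u_{[l_u-1]}$ and
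$u_{[l_u]}$, whose $2$-jet lies in a given family and which satisfies
$G_0\ddot\lambda=G_1$ and $G_0\neq0$. Here $G_0,G_1$ are polynomials in
$(\lambda,\D\lambda)$ with known coefficients.
\item\label{P3} Let $Z$ be a cell of planes $\Pi\subset\Omega_{k+2}/\Omega_k$ with
$W_k(\Omega)\equiv0\bmod\Pi$. Assume that $Z$ is \emph{narrow}: at each $\Pi$, the
tangent vectors to the fiber of $Z$, viewed as maps $\Pi\to\E/(\Omega_k+\Pi)$,
take their values in a common space of dimension at most two. Find a section of
$Z$ such that $\Omega_k+\Pi$ is integrable, subject to a given open semialgebraic
condition on the section and its time derivative.
\end{enumerate}

\begin{proposition}\label{prop:red}
Suppose that $\Omega$ has no flat extension of length at most one. Then there is
a known finite list of rank conditions and of problems \ref{P1}--\ref{P3} such
that $\Omega$ has a flat extension of length two if and only if one of the
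conditions holds or one of the problems is solvable. The extension is obtained
from the condition, or from a solution of the problem, by ODEs.
\end{proposition}

The list is constructed in Appendix~\ref{app:red}. Whenever algebra singles out a
line $\gamma\subset V$, it contains the criterion of Corollary~\ref{cor:one} for
$\Omega^\gamma$. The other entries cover the cases in which a continuum of
directions remains.

\begin{proposition}\label{prop:solve}
At generic points, the solvability of each problem \ref{P1}--\ref{P3} is
equivalent to a semialgebraic condition on known functions. If it holds, a
solution is obtained by ODEs and, for \ref{P3}, at most one application of
Lemma~\ref{lem:MA}.
\end{proposition}

\begin{lemma}[Monge--Amp\`ere systems]\label{lem:MA}
Let $E$ be a smooth distribution of rank four on a manifold $N$. Let $w^1,w^2$ be
smooth two-forms on $E$, with $w^1$ nondegenerate, whose span contains
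$\D\omega|_E$ for every $\omega\in E^\perp$. Let $H\subset E$ be a smooth field of
planes on which $w^1$ and $w^2$ vanish. Then every neighborhood of $H$ in the
Grassmann bundle of $E$ contains, over some open subset of $N$, a smooth
involutive field of planes on which $w^1$ and $w^2$ vanish.
\end{lemma}

These two statements are proved in Appendices~\ref{app:solve} and~\ref{app:MA}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Proceed as follows.
\begin{enumerate}[label=\arabic*)]
\item Compute the $\Omega_k$ and $W_k(\Omega)$. Reject if $\Omega_{-n}\neq0$.
\item Accept if all $W_k(\Omega)$ vanish, or if $\Omega$ meets the criterion of
Corollary~\ref{cor:one}.
\item Form the list of Proposition~\ref{prop:red} and decide its problems by
Proposition~\ref{prop:solve}. Accept if some entry succeeds, and reject otherwise.
\end{enumerate}
This is a finite scheme depending only on $n$ and $m$. Hence the jets on which it
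accepts form a semialgebraic set $T$. Its generic points form an open dense set.
There, by Lemma~\ref{lem:dd}, it accepts if a flat output with
$\dd(\varphi)\leq2$ exists nearby, and if it accepts, such flat outputs exist
arbitrarily close by. This is the equivalence in Definition~\ref{def:test}. The
remaining claims follow from the two propositions, the proof of
Lemma~\ref{lem:dd}, and Corollary~\ref{cor:prol}.
\end{proof}

\subsection{Three and More Prolongations}

On $\mathbb R^5$ with coordinates $q=(b^1,b^2,b^3,h^1,h^2)$, put $\zeta=b^1+ib^2$
and $h=h^1+ih^2$. For a smooth complex function $F(b)$ and a real parameter $a^1$,
define
\[
 \kappa=\D b^3+i\zeta\,\D\bar\zeta-i\bar\zeta\,\D\zeta,\qquad
 \Phi=\D\zeta\wedge(\D h-F\,\D\bar\zeta),\qquad
 \chi=\operatorname{Re}\bigl((1+ia^1)\Phi\bigr).
\]
The forms $\kappa$ and $\chi$ are real, and $\kappa\wedge\chi\wedge\chi\neq0$.
Consider the control-affine system
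\begin{equation}\label{eq:Lewy}
\begin{gathered}
 \dot g^0=a^1,\qquad \dot g^j=g^{j+1}a^1+b^j\quad(j=1,2,3),\qquad \dot g^4=a^2,\\
 \ddot a=u_a,\qquad \dot q=v,\qquad \dot v=u_q,\qquad \dot p=u_p,\qquad \dot c=u_c,\\
 \dot z=c+p\,\kappa(u_q)+\tfrac12\chi(v,u_q).
\end{gathered}
\end{equation}
It has $22$ states and $9$ inputs. For every $F$ it is $x$-flat with the flat
output $(g,h^1,h^2,p,z)$.

\begin{lemma}\label{lem:Lewy}
System \eqref{eq:Lewy} has a flat output with $\dd(\varphi)\leq3$ on some nonempty
open subset of $O$ if and only if $\mathsf Lh=F$ is solvable in the projection of
$O$ to the $b$-space.
\end{lemma}

\begin{proof}
Direct computation gives $\Omega_{-3}=0$, $\Omega_{-2}=\Sp{\D g}$ and
\[
 \Omega_{-1}=\Sp{\D g,\D a,\D q,\omega},\qquad
 \omega=\D z-p\,\kappa_j\D v^j-\tfrac12\chi_{jk}v^j\D v^k .
\]
We denote the common symbol of $\D q$ and $\D v$ by $\D q$. Then
$V_{-2}=\Sp{\D a,\D b}$, and $V_{-1}$ contains $\D q$ but not $\D p$. The space
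$W_{-1}(\Omega)$ is spanned by $w=\D p\wedge\kappa+\chi$, which has rank six.

Let $\Y$ be a flat extension of length at most three. By \ref{K:lin},
$P=\Y_{-1}/\Omega_{-1}$ is a three-dimensional subspace of
$\Sp{\D p,\D q}\subset V$. So $\Y=\Omega^P$ by Lemma~\ref{lem:ext}. The form
$\D g^j-g^{j+1}\D g^0$ has the symbol $\D b^j$. Hence $\Y_{-3}$ is an integrable
subsystem of the contact system $\Sp{\D g^j-g^{j+1}\D g^0:j=1,2,3}$, which has no
first integrals. It follows that $P\cap\Sp{\D b}=0$.

Therefore $P_0=P\cap\Sp{\D q}=P\cap V_{-1}$ is a plane, and
$P=P_0+\Sp{\D p-\rho}$ with $\rho\in\Sp{\D q}$. The integrable codistribution
$\Y_{-2}=\Sp{\D g}+P_0$ lies in $\Sp{\D g,\D q}$, so it is independent of $a^1$.
For fixed $g$, its leaves are graphs $h=h(b)$. Condition (A) gives
$\rho\wedge\kappa+\chi=0$ on these graphs, and thus $\kappa\wedge\chi=0$. As $a^1$
ranges over an interval, we obtain $\kappa\wedge\Phi=0$. Since $\mathsf L$
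annihilates $\kappa$ and $\D\zeta$, this is the equation $\mathsf Lh=F$.

Conversely, let $\mathsf Lh_0=F$, and let $P_0$ be spanned by the real and
imaginary parts of $\D(h-h_0)$. Modulo $P_0$ we have $\kappa\neq0$ and
$\kappa\wedge\chi=0$. So $\chi\equiv-\rho\wedge\kappa$ for some
$\rho=\rho_j(q,a^1)\D q^j$. With $P=P_0+\Sp{\D p-\rho}$, the extension $\Omega^P$
satisfies (A) and has the jumps $-2$ and $-1$. Condition (B) holds with the
functions $h-h_0$, $\dot h-\dot h_0$ and $p-\rho_jv^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Add to \eqref{eq:Lewy} $d-3$ decoupled copies of the system
$\dot\xi^1=\tilde u^1$, $\dot\xi^2=\tilde u^2$, $\dot\xi^3=\xi^1\tilde u^2$, whose
flat output $(\xi^2,\xi^3)$ has differential difference one. The product is
$x$-flat and has the stated dimensions. If \eqref{eq:Lewy} has $\dd\leq3$, the
product has $\dd\leq d$.

For the converse, note that $W_{-1}$ of the product contains $w$ and a form $w'$
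of rank $2(d-3)$ from the added copies, with support in $V$. Apply \ref{K:lin} to
$w+w'$ and $w-w'$. A flat extension of length at most $d$ is then $\Omega^P$ with
$\dim P=d$, and the projections of $P$ to the supports of $w$ and $w'$ are
isotropic. Their dimensions are at most $3$ and $d-3$, so $P$ is their direct sum.
Freezing the variables of the added copies gives a flat extension of length three
for \eqref{eq:Lewy}. Thus Lemma~\ref{lem:Lewy} holds for the product, with $d$ in
place of $3$.

Suppose that $(l,T)$ is a finite test. On these systems, membership in $T$ defines
a semialgebraic set $T'$ of pairs consisting of a point $(x,u_{[0,l]})$ and a jet
$j^lF(b)$. For polynomial $F$, the equation $\mathsf Lh=F$ is solvable near every
point by the Cauchy--Kovalevskaya theorem. Every jet is the jet of a polynomial, so
$T'$ is dense. Being semialgebraic, it has an interior point.

Choose a polynomial $F_1$ such that $F=F_0+F_1$ realizes this interior point, with
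$F_0$ from \ref{K:Lewy}. The test then accepts on an open set. By
Lemma~\ref{lem:Lewy}, $\mathsf Lh=F_0+F_1$ is solvable on an open set. Subtracting
a local solution for $F_1$ contradicts \ref{K:Lewy}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example runs the test on a three-input system. The second shows that
Monge--Amp\`ere systems are inherent in the problem.

\begin{example}[Three inputs and the heat equation]
Consider the system
\[
 \dot\tau=s,\quad \ddot s=u^1,\quad \ddot p=u^2,\quad \dot c=u^3,\quad
 \dot h=g+p\dot s,\quad \ddot g=c+\dot p\,u^1-(\dot s-1)u^2
\]
with nine states. We find $\Omega_{-3}=0$ and
\begin{align*}
 \Omega_{-2}&=\Sp{\D\tau,\ \D h-p\,\D s,\ \D g-\dot p\,\D s+(\dot s-1)\D p},\\
 \Omega_{-1}&=\Sp{\D\tau,\D s,\D p,\D h,\D g,\ \D\dot g-\dot p\,\D\dot s+(\dot s-1)\D\dot p},\\
 W_{-2}&=\Sp{\D s\wedge\D p,\ \D s\wedge\D\dot p-\D p\wedge\D\dot s},\qquad
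 W_{-1}=\Sp{\D\dot s\wedge\D\dot p}.
\end{align*}
The form of rank four excludes $\dd\leq1$. Step~5 of Appendix~\ref{app:red}, with
$k=-3$, leads to problem \ref{P3} for the planes
\[
 \Pi=\Sp{\D h-p\,\D s+\lambda\,\D\tau,\ \D p+\lambda\,\D s+\mu\,\D\tau}.
\]
Its open condition holds automatically. The integral surfaces in the
$(s,\tau,h,p)$-space satisfy $p=\partial_sh$ and $\partial_\tau h=\partial_s^2h$.
Thus every foliation of this space by solutions of the heat equation gives a flat
output with differential difference two. The solutions $h=y^1+y^2s$ give
$y=(h-ps,\,p,\,\tau)$ with $R=(4,4,3)$, and a two-fold prolongation of $u^2$
renders the system SFL.
\end{example}

\begin{example}[Arbitrary Monge--Amp\`ere systems on $\mathbb R^4$]\label{ex:MA}
Let $w^1,w^2$ be smooth two-forms on $\mathbb R^4$, with $w^1$ nondegenerate, and
consider the six-input system
\[
 \ddot q=u,\qquad \dot z^j=c^j+\tfrac12w^j(\dot q,u),\qquad \dot c^j=\tilde u^j,
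 \qquad q\in\mathbb R^4,\quad j=1,2.
\]
Here $\Omega_{-2}=0$, $\D q\in\Omega_{-1}$ and $W_{-1}=\Sp{w^1,w^2}$. By
\ref{K:lin} and Lemma~\ref{lem:ext}, the flat extensions of length at most two are
exactly the $\Omega^P$ for which $P\subset\Sp{\D q}$ defines a foliation by
surfaces with $w^1=w^2=0$. Such foliations exist by Lemma~\ref{lem:MA}, so $\dd=2$.
Every minimal flat output has two components whose level sets form such a
foliation. If $w^1+iw^2$ is a $(2,0)$-form of an almost complex structure, the
leaves are pseudoholomorphic curves.
\end{example}

\section{Conclusion}\label{sec:con}

For smooth systems at generic points, a finite test for $\dd\leq d$ exists in all
dimensions if and only if $d\leq2$. For $d=2$, the inputs to be prolonged can be
found without a given flat output, for any number of inputs. Three questions
remain. The first is the least number of inputs for which a test for $\dd\leq3$
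fails to exist; we have shown that it is at most nine. The second is an explicit
bound on the number of differentiations in problem \ref{P2}. The third is the
behavior at non-generic points. Theorem~\ref{thm:three} uses a non-analytic
system and makes no claim about analytic ones.

\appendix

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

Let $\Y$ be a flat extension of $\Omega$ of length two. Let $k_1\leq k$ be its
jumps, counted with multiplicity, and put $\Pi_j=\Y_j/\Omega_j$. We distinguish
finitely many cases. In each, we derive a rank condition or a problem from $\Y$
and check that it conversely yields a flat extension of length two.

Since $\Y_j\subset\Omega_{j+2}$, we have $-n-1\leq k_1\leq k<0$. For $j<0$, $\Y_j$
is spanned by differentials of functions of $(x,u)$. So all unknowns below live on
a manifold $X$ of bounded dimension. A condition on an unknown function is called
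\emph{first order} if it states that its $1$-jet lies in a family. Unless stated
otherwise, $V_j$, $\sigma_j$ and $W_j$ refer to $\Omega$.

Choose known bases of the spaces $W_j$ and call their elements \emph{curvature
forms}. There is at least one, since $\Omega$ is not flat. By (A), a curvature form
in $W_j$ vanishes modulo $\Pi_j$. It therefore has rank two or four, and
\ref{K:lin} applies.

Suppose that $\Omega^\gamma\subset\Y$ for a known line $\gamma$. Then
$\Omega^\gamma$ meets the criterion of Corollary~\ref{cor:one}, which conversely
gives a flat extension of length two. To \emph{discard} $\gamma$ means to add this
criterion to the list and to assume from then on that
$\Omega^\gamma\not\subset\Y$.

The following observation is used twice.

\begin{lemma}\label{lem:freeze}
Let $\C$ be a known integrable codistribution and $\D\phi\in\C$. Let
$\mathcal B\supset\C$ and $\mathcal B_0$ be codistributions obtained from $\D\phi$
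and known functions by linear algebra. Then
$\core(\mathcal B)\not\subset\mathcal B_0$ is a first-order condition on $\phi$.
\end{lemma}

\begin{proof}
After a case distinction by ranks, $\mathcal B^\perp$ has a basis that is rational
in $\D\phi$. All iterated brackets of this basis lie in $\C^\perp$. For a known
vector field $v\in\C^\perp$ we have $v\phi=0$, and hence
$v(\partial_i\phi)=[v,\partial_i]\phi$. So all these brackets are rational in
$\D\phi$. Those of length at most $\dim X$ span the involutive closure at generic
points.
\end{proof}

\emph{Step 1: Type I with $k_1<k$.}
Here $\Y_{k_1}=\Omega_{k_1}+\Sp{\D\phi}$, and with $\alpha=\sigma_{k_1+1}(\D\phi)$
we have
\begin{gather*}
 \D\phi\in\Omega_{k_1+1},\qquad\alpha\notin V_{k_1},\qquad
 W_j=0\ \ (j<k_1),\qquad\alpha\wedge W_j=0\ \ (k_1\leq j<k),\\
 \core(\Omega_k^B)\not\subset\Omega_k^+,\qquad
 B=\{\beta\in V_{k+1}:\alpha\wedge\beta\wedge W_j=0\text{ for }j\geq k\}.
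\end{gather*}
The last condition holds because $\Y_k\subset\Omega_k^B$ and $P\not\subset V_k$.
Conversely, given such a $\phi$, choose $\D\psi\in\Omega_k^B\setminus\Omega_k^+$
and put $P=\Sp{\alpha,\sigma_{k+1}(\D\psi)}$. Then $\Omega^P$ has the jumps $k_1,k$
and satisfies (A) and (B). By Lemma~\ref{lem:freeze} with
$\C=\core(\Omega_{k_1+1})$, the conditions on $\phi$ form a problem \ref{P1}.

\medskip
\emph{Step 2: Type I with $k_1=k$.}
The plane $P$ satisfies the algebraic conditions $P\subset V_{k+1}$,
$P\cap V_k=0$ and (A). Under these conditions, $\Omega^P$ is flat if and only if
$\Omega_k+P$ is integrable. If $P$ is confined to a known space of dimension at
most four, the cells of this family are narrow, and we obtain problems \ref{P3}.

This is the case if some curvature form has rank four. Otherwise, for each
curvature form in $W_l$ with support $U$, the plane $P$ meets $U\cap V_{l+1}$. We
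discard those of these spaces that are lines. Then all supports are planes in $V$.
If two of them, $U$ and $U'$, differ, then either $P\subset U+U'$, or $P$ contains
the line $U\cap U'$, which we discard.

There remains the \emph{contact case}, in which all curvature forms have the same
plane $A\subset V$ as support. Then $P$ contains some nonzero $\alpha\in A$. This
case is completed in Step~5.

\medskip
\emph{Step 3: The curvature forms in type II.}
Consider a curvature form $w\in W_l$ with support $U$. For $i=1,2$, let
$U_i\subset V$ consist of the symbols $\sigma_{l+i}$ of those elements of $U$ that
lie in $\Omega_{l+i}/\Omega_l$. Then $\dim U_1+\dim U_2\leq\dim U$. By
\ref{K:lin}, we have $\alpha\in U_1\cup U_2$ in rank two, and
$\alpha\in U_1\cap U_2$ in rank four.

Discard all lines among $U_1$, $U_2$ and $U_1\cap U_2$. Then $\alpha$ lies in a
known plane, which is $U_1$ or $U_2$ in rank two, and $U_1=U_2$ in rank four. After
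discarding the intersections of different such planes, all curvature forms give the
same plane $A=\Sp{\alpha_1,\alpha_2}$.

Here and in the contact case of Step~2, we also discard $\alpha_2$ and all lines of
the form $A\cap V_j$. Thus
\[
 \alpha=\alpha_1+\lambda\alpha_2,\qquad \alpha\in V_j\iff A\subset V_j,
\]
with an unknown function $\lambda$.

If $U=A$, we call $w$ a \emph{contact form}. Otherwise $U$ contains known forms
$\theta_1,\theta_2\in\Omega_{l+2}$ with symbols $\alpha_1,\alpha_2$. In rank two,
it follows that $\theta_1+\lambda\theta_2\in\Y_l$. In rank four, $U$ also contains
known $\eta_1,\eta_2\in\Omega_{l+1}$ with symbols $\alpha_1,\alpha_2$, and
\begin{equation}\label{eq:iso}
 \Pi_l=\Sp{\eta_1+\lambda\eta_2,\ \theta_1+\lambda\theta_2+\mu\eta_2},\qquad
 b\mu+Q(\lambda)=0.
\end{equation}
The equation expresses isotropy. Here $b=w^{-1}(\eta_1,\eta_2)$, and $Q$ is a known
polynomial of degree at most two. If $b=0$ and $Q\neq0$, we discard the directions
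given by the roots of $Q$, which ends this case. If $b=0$ and $Q=0$, we call $w$
\emph{loose}. If $b\neq0$, or if $w$ has rank two and is not a contact form, we
call $w$ \emph{rigid}. A rigid form gives a known polynomial expression
\begin{equation}\label{eq:rigid}
 \theta(\lambda)\in\Y_l,\qquad\theta(\lambda)\equiv\theta_1+\lambda\theta_2\bmod\Omega_l^A .
\end{equation}

Let $w$ be loose or rigid. Let $\beta_1,\beta_2$ be the symbols of
$\theta_1,\theta_2\in\Omega^A_{l+1}$ in the filtration $\Omega^A$, and put
\[
 S=\Sp{\beta_1,\beta_2},\qquad\Oh=(\Omega^A)^S,\qquad
 \M=(\Omega^A)^{\beta_1+\lambda\beta_2}.
\]
For large $j$ we have $\M_j=\Omega_j^A+\Y_j$. Hence $\Y\subset\M\subset\Oh$, and the
line $\Sp{\beta_1+\lambda\beta_2}$ does not depend on $w$. If this line is known,
then so is $\alpha$. By further discarding, we may thus assume that all loose and
rigid forms give the same $S$, and that the line is not of the form
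$S\cap V_j(\Omega^A)$. Consequently, for every $j$, either $\M_j=\Omega_j^A$, or
there are known forms $\vartheta_1,\vartheta_2$ with
\begin{equation}\label{eq:M}
 \Oh_j=\Omega_j^A+\Sp{\vartheta_1,\vartheta_2},\qquad
 \M_j=\Omega_j^A+\Sp{\vartheta_1+\lambda\vartheta_2}.
\end{equation}
Comparing symbols in $\Omega$ gives $\M_j=\Omega^\alpha_{j+1}\cap\Oh_j$.

If all curvature forms are contact forms, we again speak of the contact case. There
we set $\Oh_j=\Omega^A_{j+1}$, so that $\Y\subset\Oh$ still holds. We claim:
\begin{itemize}
\item[(C)] If there is no rigid form, then (A) holds for every extension $\Y'$ of
$\Omega$ of length two such that $\Omega^{\alpha'}\subset\Y'\subset\Oh$ for some
nonzero $\alpha'\in A$.
\end{itemize}
A contact form vanishes modulo $\alpha'$. For a loose form in $W_l$ we have
$\Oh_l/\Omega_l=U$, since $\Oh$ has length four. As $\Oh$ has length two over $\Y'$,
the space $\Y'_l/\Omega_l$ is a plane in $U$. It is either $\Sp{\eta_1,\eta_2}$ or
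of the form in \eqref{eq:iso}, possibly with the indices $1,2$ exchanged. It is
isotropic because $b=0$ and $Q=0$. This proves (C).

\medskip
\emph{Step 4: Type II, no rigid form, $k_1<k$.}
Again $\Y_{k_1}=\Omega_{k_1}+\Sp{\D\phi}$.

If $\alpha\notin V_{k_1+1}$, then $\D\phi\notin\Omega_{k_1+1}$ and
$\sigma_{k_1+2}(\D\phi)$ spans $\Sp\alpha$. This gives the rank condition
\[
 \core(\Oh_{k_1})\not\subset\Omega_{k_1+1}^+ .
\]
Conversely, let $\D\phi\in\Oh_{k_1}\setminus\Omega^+_{k_1+1}$. Then
$\alpha'=\sigma_{k_1+2}(\D\phi)$ lies in $A\setminus V_{k_1+1}$. The extension
$\Omega^{\alpha'}[\D\phi]\subset\Oh$ has the jumps $k_1$ and $k_1+1$. It satisfies
(B) with $\D\phi$ and $\D\dot\phi$, and (A) by (C).

If $\alpha\in V_{k_1+1}$, then $\Y_{k_1}=\Omega^\alpha_{k_1}$. So
$\alpha'=\sigma_{k_1+1}(\D\phi)$ spans $\Sp\alpha$, and
\[
 \D\phi\in\Omega^A_{k_1}\setminus\Omega^+_{k_1},\qquad
 \core(\Omega^{\alpha'}_{k+1}\cap\Oh_k)\not\subset(\Omega_k^{\alpha'})^+ .
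\]
Conversely, given such a $\phi$, choose $\D\psi$ in this core and outside
$(\Omega_k^{\alpha'})^+$. Then $\Omega^{\alpha'}[\D\psi]\subset\Oh$ has the jumps
$k_1,k$ and satisfies (B), and (A) by (C).

To see that the conditions on $\phi$ are first order, write $\D\phi=p_i\omega^i$ in
a known basis of $\Omega_{k_1+1}$. Put $r=k-k_1\geq1$. Since
$\omega^i_{[j]}\in\Omega_k^+$ for $j\leq r$, we have
\[
 (\Omega_k^{\alpha'})^+=\Omega_k^++\Sp{p_i\,\omega^i_{[r+1]}}.
\]
So Lemma~\ref{lem:freeze} applies with $\C=\core(\Omega_{k_1+1})$, and we obtain a
problem \ref{P1}.

\medskip
\emph{Step 5: No rigid form, $k_1=k$.}
This step covers type~II and the contact case of type~I. The extension $\Y$ has
length one over $\Omega^\alpha$. Hence $\alpha\in V_{k+1}\setminus V_k$, and there
are known $\eta_1,\eta_2\in\Omega_{k+1}$ with symbols $\alpha_1,\alpha_2$. With
$\eta=\eta_1+\lambda\eta_2$, we have $\Y_k=\Omega_k+\Sp{\eta,\theta}$, where
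\begin{equation}\label{eq:theta}
 \alpha\notin V_k,\qquad\theta\in\Omega^\alpha_{k+1}\cap\Oh_k,\qquad
 \theta\notin(\Omega_k^\alpha)^+=\Omega_k^++\Sp{\eta,\dot\eta}.
\end{equation}
Conversely, if \eqref{eq:theta} holds and $\Omega_k+\Sp{\eta,\theta}$ is integrable,
then $\Omega^\alpha[\theta]$ is flat by (C) and Lemma~\ref{lem:ext}. Note that
$\theta\notin\Omega_k^A$, since $\alpha_2$ was discarded.

Suppose that $\theta$ is determined by the value of $\lambda$, up to a factor and
modulo $\Omega_k^A$. Then $\Pi_k$ belongs to a family
\begin{equation}\label{eq:ruled}
 \Sp{\eta_1+\lambda\eta_2,\ \tilde\theta(\lambda)+\mu\eta_2},\qquad
 \tilde\theta(\lambda)\in(\Omega^\alpha_{k+1}\cap\Oh_k)\setminus\Omega_k^A.
\end{equation}
Its cells are narrow, because their tangent vectors take values in
$\Sp{\eta_2,\partial_\lambda\tilde\theta}$. By (C), $W_k$ vanishes modulo each of
these planes. For $\alpha\notin V_k$, the forms $\eta,\dot\eta$ are independent
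modulo $\Omega_k^+$. So the last condition in \eqref{eq:theta} is an open condition
on $(\lambda,\mu,\dot\lambda)$, and we obtain problems \ref{P3}.

If there is a loose form, then $\theta\in\M_k$, and \eqref{eq:M} gives
\eqref{eq:ruled}. In the contact case, the integrability of $\Y_k$ gives
\[
 \D\eta\equiv\theta\wedge\xi\bmod\Omega_k^\alpha
\]
for some $\xi$. This two-form is nonzero, since otherwise $\Omega^\alpha$ would be
flat. There are two possibilities.

If $\xi\notin\Omega^\alpha_{k+1}$, then $\theta$ and $\xi$ are independent modulo
$\Omega_k^A$. They span the support of $\D\eta_1+\lambda\D\eta_2\bmod\Omega_k^A$,
and $\theta$ spans the intersection of this support with
$\Omega^\alpha_{k+1}/\Omega_k^A$. So we again have \eqref{eq:ruled}.

If $\xi\in\Omega^\alpha_{k+1}$, then $\lambda$ solves the following problem
\ref{P1}: $\alpha\notin V_k$, and $\D\eta\bmod\Omega_k^\alpha$ has rank two, with
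support contained in $\Omega^\alpha_{k+1}$ but not in $(\Omega_k^\alpha)^+$.
Conversely, let $\lambda$ be a solution. Since $W_k\equiv0\bmod\eta$, the sum of
$\Omega_k^\alpha$ and this support is integrable by \ref{K:ret}. It thus contains an
exact form $\theta=\D\psi$ satisfying \eqref{eq:theta}, and
$\Omega_k^\alpha+\Sp{\D\psi}$ is integrable.

\medskip
\emph{Step 6: Type II with a rigid form.}
By \eqref{eq:rigid}, we have $\Y=\Omega^\alpha[\theta(\lambda)]$. This formula
defines an extension of length two for every function $\lambda$. We show that its
flatness leads to problems \ref{P1} or \ref{P2}. We require $\lambda$ to avoid the
discarded values, and put $\nu=\dot\lambda$.

Fix $j<0$. As $\M$ has length one over $\Y$, we have $\M_{-1}\subset\Y_0$. So the map
$\omega\mapsto\omega_{[-j]}\bmod\Y_0$ is linear on $\M_j$, and its kernel is $\Y_j$.
Since $\M_j\subset\Omega_{j+2}$ and $\theta(\lambda)\in\Omega_{l+2}$, second time
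derivatives of the coefficients contribute only terms in $\Omega_0$. Hence $\Y_j$ is
obtained from $(\lambda,\nu)$ by linear algebra, and flatness is a condition on the
$2$-jet of $\lambda$.

If $\Y_j$ equals $\Omega_j^\alpha$ or $\M_j$, its integrability is first order.
Otherwise, \eqref{eq:M} holds and
\[
 \Y_j=\Omega_j^\alpha+\Sp{\vartheta_1+\lambda\vartheta_2+\mu\eta_*},
\]
where $\eta_*$ is a known form spanning $\Omega_j^A/\Omega_j^\alpha$, and $\mu$ is
rational in $(\lambda,\nu)$. The only integrability condition that may fail to be
first order is
\begin{equation}\label{eq:second}
 \D\lambda\wedge\vartheta_2+\D\mu\wedge\eta_*
 +\D\vartheta_1+\lambda\,\D\vartheta_2+\mu\,\D\eta_*\equiv0\bmod\Y_j .
\end{equation}
It is first order if $\partial_\nu\mu=0$ along the solution, so assume
$\partial_\nu\mu\neq0$. The forms $\vartheta_2,\eta_*$ are a basis of $\Oh_j/\Y_j$.
Contracting \eqref{eq:second} with dual vectors in $\Y_j^\perp$ gives
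\begin{equation}\label{eq:rho}
 \D\lambda\equiv\rho(\lambda,\nu),\qquad\D\nu\equiv\rho'(\lambda,\nu)\qquad\bmod\Oh_j,
\end{equation}
with known rational expressions $\rho,\rho'$.

In general, let $\D\lambda=\rho(\lambda,\nu)+z$ with $z$ in a known codistribution
$\C$. Time differentiation gives
\begin{equation}\label{eq:diff}
 \D\nu=\ddot\lambda\,\partial_\nu\rho+\rho_1(\lambda,\nu)+\dot z,
\end{equation}
where $\rho_1$ is known. Moreover, $\dot z\bmod\C$ is a known linear function of
$z=\D\lambda-\rho$, so it depends only on the $1$-jet of $\lambda$.

Apply this with $\C=\Oh_j$. If $\partial_\nu\rho\notin\Oh_j$ along the solution, then
\eqref{eq:rho} and \eqref{eq:diff} give an equation $G_0\ddot\lambda=G_1$ with
$G_0\neq0$. Adding it to the flatness conditions yields a problem \ref{P2}.

Otherwise $\dot z\equiv\rho'-\rho_1\bmod\Oh_j$. By \eqref{eq:shift}, this determines
$z$ modulo $\Oh_{j-1}\subset\Omega_j^A$. So the solution satisfies a first-order
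condition
\[
 \D\lambda\equiv\tilde\rho(\lambda,\nu)\bmod\Omega_j^A,
\]
which we impose. Under this condition, \eqref{eq:diff} with $\tilde\rho$ and
$\C=\Omega_j^A$ expresses $\D\nu\bmod\Omega_j^A$ as an affine function of
$\ddot\lambda$ with first-order coefficients. Since
$\Omega_j^A\subset\Y_j+\Sp{\eta_*}$, we may substitute this expression into
\eqref{eq:second}. The resulting equivalent condition either determines
$\ddot\lambda$, which gives \ref{P2}, or is first order.

All case distinctions in this step are first order. If no level $j$ leads to
\ref{P2}, we therefore obtain a problem \ref{P1}. This completes the list. \qed

\section{Proof of Proposition~\ref{prop:solve}}\label{app:solve}

Let $M=\dim X$. In each problem we look for a section of a family on which certain
differential forms vanish. For jets, these are the contact forms and their exterior
derivatives. For planes, they are the forms expressing the Frobenius condition. An
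\emph{integral element} of a cell is an $M$-dimensional tangent subspace,
transversal to the fiber, on which these forms vanish. A cell is \emph{consistent}
if it has an integral element at each point.

The points of a cell that carry an integral element form a family, which we
decompose into cells. Those of full dimension are open in the original cell, hence
consistent. With the others we repeat the procedure. Since the dimension drops, we
end with finitely many consistent cells, and every solution lies in one of them over
some open set. It remains to treat consistent cells.

\medskip
\emph{Problem \ref{P1}.}
This is the classical method of characteristics. Let $Z$ be a consistent cell of
$1$-jets, and let $\theta$ be the restricted contact form. If $\theta=0$ on an open
subset of $Z$, this subset is Legendrian and is the $1$-jet of a solution.
Otherwise, we may assume that $\theta$ vanishes nowhere.

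Then $\ker\theta$ contains a Lagrangian subspace of the ambient contact hyperplane,
so it is coisotropic. If its dimension is $M+r$, then $\D\theta$ has rank $2r$ on it.
In the normal form \ref{K:ret}, an integral element is the preimage of a Legendrian
subspace of the $(z,p,q)$-space. It is therefore tangent to an $M$-dimensional
integral manifold, which is the $1$-jet of a solution. So \ref{P1} is solvable if and
only if a consistent cell remains.

\medskip
\emph{Problem \ref{P2}.}
A common first integral $h$ of $f_u$ and $\partial_{u_{[l_u]}}$ satisfies $\dot h=0$,
so $\D h\in\Omega_{-n}=0$. Hence the brackets of length at most $M$ of these vector
fields span the tangent space at generic points. Let $a$ be the list of coefficients
of $f_u$, $G_0$ and $G_1$. The spanning property reads $\Delta\neq0$, where the
differential polynomial $\Delta$ in $a$ is the sum of the squares of the maximal
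minors.

Regard $a$ and $\lambda$ as differential indeterminates. Let $\mathfrak p$ be a prime
differential ideal that contains
\begin{equation}\label{eq:ideal}
 G_0f_u^2\lambda-G_1,\qquad\partial_{u_{[l_u]}}\lambda,
\end{equation}
but not $G_0\Delta$. Let $L$ be the fraction field of the quotient ring, and let $K$
be the differential subfield generated by $a$.

The K\"ahler differentials of $L/K$ form a module $L[\partial]/\mathcal I$, generated
by the differential of $\lambda$ \cite{Joh}. Linearizing \eqref{eq:ideal} shows that
$\mathcal I$ contains $\partial_{u_{[l_u]}}$ and an operator with principal part
$G_0f_u^2$. By \ref{K:Gab}, the radical of the symbol ideal contains the symbols of
$f_u$, of $\partial_{u_{[l_u]}}$ and of all their brackets. As $\Delta\neq0$, it
contains all linear symbols. So the module is finite-dimensional, and $L/K$ has
finite transcendence degree.

Thus, for some $r\geq2$, each derivative of $\lambda$ of order $r$ satisfies a
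polynomial equation in $\mathfrak p$ whose coefficients involve only derivatives of
$a$ and derivatives of $\lambda$ of lower order. The leading coefficients can be
taken outside $\mathfrak p$. Let $H\notin\mathfrak p$ be their product.

Now decompose the radical differential ideal generated by \eqref{eq:ideal} into
primes, and drop those containing $G_0\Delta$. For each remaining $\mathfrak p$,
repeat this with the radical differential ideal generated by $\mathfrak p$ and $H$. By
\ref{K:RR}, finitely many primes occur. They depend only on the dimensions and on the
degrees of $G_0$ and $G_1$. On some open set, any smooth solution is a zero of one of
these primes with $H\neq0$. So \ref{P2} splits into finitely many problems, each given
by a family of $r$-jets with finite fibers over the $(r-1)$-jets.

On a dense open subset of a consistent cell of such a family, the projection to the
$(r-1)$-jets is an immersion. There, the kernel of the contact forms contains no
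vertical vector, so it equals the integral element. It is therefore involutive, and
its leaves are jets of solutions. So \ref{P2} is solvable if and only if a consistent
cell remains.

\medskip
\emph{Problem \ref{P3}.}
Let $Z$ be a consistent cell with fiber coordinates $\mu^1,\ldots,\mu^e$. It is again
narrow. For $e=0$ there is one section to check, and for $e=1$ we have a problem
\ref{P1}. For $e\geq2$, we show that the problem is solvable as soon as the open
condition holds for some point of $Z$ and some value of $\dot\mu$.

On $Z$, consider the codistribution $I=\Omega_k+\Sp{\omega^1,\omega^2}$, where
$\omega^1,\omega^2$ span $\Pi$. Choose a smooth field of integral elements, given by
$\pi^i=\D\mu^i-\rho^i=0$, where the $\rho^i$ contain no $\D\mu$. Then
\begin{equation}\label{eq:struct}
 \D\Omega_k\equiv0,\qquad\D\omega^a\equiv\sum_{i=1}^e\pi^i\wedge t_i(\omega^a)\qquad\bmod I,
\end{equation}
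with $t_i(\omega^a)=\partial_{\mu^i}\omega^a$. Indeed, the remainder contains no
$\D\mu$ and vanishes modulo $I$ on the integral elements. The maps $t_i$ are linearly
independent, and their values span a space $\Xi$ of dimension one or two.

By \ref{K:ret}, $I+\Sp\pi+\Xi$ is integrable, and $I$ descends to its leaf space $N$.
There, $E=I^\perp$ has rank $e+\dim\Xi$. We claim that, arbitrarily near the image of
any point of $Z$, there is a foliation tangent to $E$ whose tangent spaces are close
to $\{\pi=0\}$. If $\dim\Xi=1$, a line field will do. Let $\dim\Xi=2$.

If $e=2$, some $\omega\in\Pi$ satisfies $t_1(\omega)\wedge t_2(\omega)\neq0$.
Otherwise $t_1,t_2$ would be proportional or have the same line as image. So
$\D\omega|_E$ is nondegenerate, and Lemma~\ref{lem:MA} applies. For $H$ we take
$\{\pi=0\}$ along a local section of $Z\to N$.

If $e>2$, the span of the $t_i$ contains an invertible map $\Pi\to\Xi$, which we may
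take to be $t_1$. Choose functions $h^3,\ldots,h^e$ on $N$ with $\D h^i=\pi^i$ at the
given point, and replace $E$ by $E\cap\ker\D h$. This distribution has rank four, and
the two forms in \eqref{eq:struct} have a nondegenerate combination on it, as before.
At the given point, they vanish on the plane $\pi^i=p^i\in\Xi$, $i=1,2$, if and only
if $\sum_ip^i\wedge t_i(\omega^a)=0$ for $a=1,2$. These two equations are independent
in $p^1$. So the implicit function theorem extends $\{\pi=0\}$ to a field $H$ as in
Lemma~\ref{lem:MA}. This proves the claim.

Pulling the foliation back, we obtain an integrable codistribution $I'\supset I$,
close to $I+\Sp\pi$, on an open subset of any given open set in $Z$. Choose first
integrals $g^1,\ldots,g^e$ of $I'$ with $\det(\partial_\mu g)\neq0$. Their level sets
are sections of $Z$. On them, $I$ and $I'$ restrict to codistributions of the same
rank, hence to the same one. So $\Omega_k+\Pi$ is integrable for these sections.

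The forms of $I$ cannot all annihilate $f_u$ on an open set, for then
$\Omega_k+\Pi$ would have a nonconstant first integral with zero time derivative. We
can therefore choose a point and a first integral $g^0$ of $I'$ such that
$\D g^0\in I$ and $\D g^0(f_u)\neq0$ at this point. Replacing $g^i$ by $g^i+c^ig^0$
with constants $c^i$ gives integrable sections through the point with any prescribed
value of $\dot\mu$ there. Hence the open condition can be met. \qed

\section{Proof of Lemma~\ref{lem:MA}}\label{app:MA}

If $w^2$ is a multiple of $w^1$, replace it by an independent form that vanishes on
$H$. After subtracting a multiple of $w^1$, we have $w^1\wedge w^2=0$. Define $J$ by
$w^2=w^1(J\cdot,\cdot)$. Then $J\neq0$ is traceless and $J^2$ is a scalar; see
\cite{KLR}. After shrinking $N$ and scaling $w^2$, we have $J^2\in\{1,-1,0\}$, and $J$
is constant in a suitable frame $e_1,\ldots,e_4$ of $E$.

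The planes on which both forms vanish are the $J$-invariant Lagrangian planes of
$w^1$. All planes $\Sp{\xi,J\xi}$ are of this kind, and they are dense among them. If
$\xi,\tau\in\mathbb R^4$ span such a plane at $\gamma\in N$, then
\[
 c(\gamma,\xi,\tau)=\xi^i\tau^j[e_i,e_j](\gamma)
\]
lies in $E$, and we identify it with its components. We seek surfaces $\gamma(s,t)$
with $\gamma_s=\xi^ie_i(\gamma)$ and $\gamma_t=\tau^ie_i(\gamma)$ for such pairs.
Subscripts $s,t$ denote partial derivatives. The compatibility condition is
\begin{equation}\label{eq:comp}
 \xi_t-\tau_s=c(\gamma,\xi,\tau).
\end{equation}

Suppose that \eqref{eq:comp} and the equation for $\gamma_s$ hold everywhere, and
that the equation for $\gamma_t$ holds on $s=0$. Then $\gamma_t-\tau^ie_i(\gamma)$
satisfies a homogeneous linear ODE in $s$, so it vanishes everywhere. The same is true
with $s$ and $t$ exchanged.

It suffices to find solutions with $\gamma(0,0)=q$ that are smooth in $(s,t,q)$ and
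whose tangent plane at $(0,0)$ is close to a given one. Letting $q$ range over a
transversal then gives the foliation.

\medskip
\emph{Case $J^2=1$.}
Take $\tau=J\xi$. Then \eqref{eq:comp} and the equation for $\gamma_t$ form a
semilinear hyperbolic system for $(\gamma,\xi)$ with a constant diagonalizable
principal part. On $t=0$, prescribe a constant $\xi$ and the corresponding integral
curve through $q$. Integration along the characteristics gives a local solution that
is smooth in $(s,t,q)$.

\medskip
\emph{Case $J^2=-1$.}
We adapt the argument of \cite{NW}. Take $\tau=J\xi$ and replace $e_i$ by
$\varepsilon e_i$. Then \eqref{eq:comp} becomes
\[
 \xi_t-J\xi_s=\varepsilon\,c(\gamma,\xi,J\xi).
\]
For $\xi\in C^{3/2}([-1,1]^2)$, define $\gamma$ by integrating first along $s=0$ and
then in the $s$-direction. For small $\varepsilon$, the result $\gamma\in C^{1/2}$
depends smoothly on $(\xi,\varepsilon,q)$. For $\varepsilon=0$, any constant $\xi$ is
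a solution, and the linearization is the Cauchy--Riemann operator. By \ref{K:Sch} and
the implicit function theorem, there are nearby solutions that depend smoothly on
$(\varepsilon,q)$.

On concentric squares, $\gamma$ is at least as regular as $\xi$, while the interior
estimates gain one derivative for $\xi$. Hence $\xi$ and $\gamma$ are smooth in the
interior. The same argument applies to all their derivatives with respect to $q$.

\medskip
\emph{Case $J^2=0$.}
Choose the frame such that $Je_3=e_1$ and $Je_4=e_2$. Put
\[
 \xi=e_1+\lambda e_2,\qquad Y=e_3+\lambda e_4+\mu e_2,\qquad\tau=hY+g\xi,
\]
so that $\xi=JY$. The components $c^i$ of $c(\gamma,\xi,Y)$ are affine in $\mu$.
Equation \eqref{eq:comp} is implied by
\begin{gather}
 g_s=-hc^1,\qquad h_s=-hc^3,\qquad
 \lambda_s=\lambda c^3-c^4=:a(\gamma,\lambda)+b(\gamma,\lambda)\mu,\label{eq:par1}\\
 \lambda_t=g\lambda_s+h\mu_s+h(c^2-\lambda c^1-\mu c^3).\label{eq:par2}
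\end{gather}
On $s=0$ we set $g=0$ and $h=1$. Let $(\lambda_0,\mu_0)$ describe the desired tangent
plane. After a small change of $(q,\lambda_0)$, the function $b$ vanishes near this
point either identically or nowhere.

If $b=0$, prescribe $(\lambda,\mu)=(\lambda_0,\mu_0)$ on $s=0$. Then $(\gamma,\lambda)$
is determined by ODEs in $s$. After that, so is $(g,h,\mu)$.

If $b\neq0$, eliminate $\mu=(\lambda_s-a)/b$. Replace $(s,t)$ by
$(\varepsilon s,\varepsilon^2t)$ and write $\lambda=\lambda_0+\varepsilon\ell$. Then
\eqref{eq:par2} becomes
\[
 \ell_t=\frac{h}{b(\gamma,\lambda)}\,\ell_{ss}+\varepsilon\,G(\gamma,g,h,\lambda,\ell_s)
\]
with a smooth function $G$. For $\ell$ in the parabolic space $C^{5/2}([-1,1]^2)$, the
ODEs for $\gamma$ and the first two equations in \eqref{eq:par1} determine
$(\gamma,g,h)\in C^{1/2}$ as smooth functions of $(\ell,\varepsilon,q)$.

For $\varepsilon=0$ we have $(\gamma,g,h)=(q,0,1)$, and the equation reads
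$\ell_t=\ell_{ss}/b(q,\lambda_0)$. This is the heat equation, up to reversing $t$. It
has the solution $\ell=(a+b\mu_0)s$, with $a,b$ evaluated at $(q,\lambda_0)$, which
gives the desired plane. By \ref{K:Sch} and the implicit function theorem, there are
nearby solutions that depend smoothly on $(\varepsilon,q)$.

If $\ell$ has parabolic regularity $r+1/2$ on concentric squares, $r\geq2$, then
$\ell_s$, $\gamma$, $g$ and $h$ have regularity $r-1/2$. The interior estimates then
give $\ell$ the regularity $r+3/2$. The same argument applies to the derivatives with
respect to $q$. So the solution is smooth in $(s,t,q)$. \qed

\end{document}
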